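# FIRST-ORDER APPROXIMATION OF SECOND-ORDER CONE COMPLEMENTARITY CONSTRAINTS BY CONVEX QUADRATIC PROGRAMS OF OPTIMAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $m\ge3$ and $0<\varepsilon\le1/2$ we construct a convex quadratic program of size $O(m\log(1/\varepsilon))$ whose Karush–Kuhn–Tucker (KKT) system describes the $m$-dimensional second-order cone complementarity set up to a change of variables $T$, where $T-I$ is $\varepsilon$-Lipschitz. The limiting normal cones are therefore approximated at every point, singular points included. The size is optimal up to a constant factor for $\varepsilon\le1/64$, and no polyhedral cone has this property for $\varepsilon\le1/3$. A mathematical program with second-order cone complementarity constraints (SOCMPCC) is thereby approximated by one with scalar complementarity constraints (MPCC) whose KKT points are approximately strongly stationary for the original problem. At points without nonzero abnormal multipliers, limits of local minimizers of the MPCCs are M-stationary, and strict local minimizers of the SOCMPCC are such limits.

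**Key words.** second-order cone complementarity constraints, linear complementarity, extended formulations, normal cones, S-stationary conditions, M-stationary conditions

## 1. Introduction

The subject of this paper is the problem

$$\text{(SOCMPCC)}\qquad \min f(z)\quad\text{s.t.}\quad h(z)=0,\quad g(z)\le0,\quad \mathcal K_i\ni G_i(z)\perp H_i(z)\in\mathcal K_i,\quad i=1,\dots,J.$$

The data are continuously differentiable, and $\mathcal K_i=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m_i-1}\mid x_1\ge\|x_2\|\}$. Such problems arise when the lower level of a bilevel program is a second-order cone program, for example a robust linear program. For a second-order cone $\mathcal K\subset\mathbb R^m$, put

$$\Omega:=\{(x,y)\mid \mathcal K\ni x\perp y\in\mathcal K\}.$$

Ye and Zhou [15] derived the strong (S) and Mordukhovich (M) stationary conditions of SOCMPCC from the normal cones to $\Omega$; see also [10, 16]. They found a threshold at dimension three: S-stationarity agrees with the classical KKT condition if all $m_i\le2$, and can be strictly weaker otherwise. They also rewrote every MPCC as an SOCMPCC. Later work on error bounds [17], second-order conditions [3] and algorithms [9] uses tools made specifically for the second-order cone.

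We ask for the opposite reduction. Can an SOCMPCC be replaced by a small MPCC without losing its first-order theory?

The obvious candidate comes from Ben-Tal and Nemirovski [2], who approximated $\mathcal K$ within $\varepsilon$ by the projection of a polyhedral cone of optimal size $O(m\log(1/\varepsilon))$. Kocuk [8] obtained the same size with rational data, and the use of such approximations in bilevel programming is discussed in [13]. These results approximate points, but not derivatives. Wherever the projection onto a polyhedral cone is differentiable, its Jacobian has only the eigenvalues $0$ and $1$. The Jacobian of the projection onto $\mathcal K$ at $(0,x_2)$, $x_2\ne0$, has the eigenvalue $1/2$.

We show that a convex quadratic objective removes this defect without increasing the order of the size. By a *program* we mean

$$\psi(x):=\min_\omega\{\tfrac12\xi^TQ\xi\mid A\xi\ge0,\ \xi=(x,\omega)\},\tag{1}$$

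where $Q$ is symmetric and positive semidefinite. Its *size* is $\dim\omega$ plus the number of inequalities. The same letter denotes a program and its value function. Let $\Omega[\psi]$ consist of the pairs $(x,y)$ for which the linear complementarity system

$$Q\xi-A^T\lambda+(y,0)=0,\qquad 0\le A\xi\perp\lambda\ge0,\qquad \xi=(x,\omega)\tag{2}$$

has a solution $(\omega,\lambda)$. Equivalently, $-y\in\partial\psi(x)$. If $Q=0$, then $\Omega[\psi]$ is the complementarity set of a polyhedral cone.

**DEFINITION 1.1.** *A program $\psi$ is an $\varepsilon$-model of $\Omega$ if $\Omega[\psi]=T(\Omega)$ for a map $T:\mathbb R^{2m}\to\mathbb R^{2m}$ such that $T(0)=0$ and $T-I$ is $\varepsilon$-Lipschitz.*

The results are the following.

- For $m\ge3$ and $0<\varepsilon\le1/2$, there is an $\varepsilon$-model of size $O(m\log(1/\varepsilon))$ with rational data. Its auxiliary variables $(\omega,\lambda)$ are unique (Theorem 5.3).
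- For $m\ge 3$ and $\varepsilon\le1/3$, every $\varepsilon$-model has at least $\frac{m-2}{2}\log_2\frac1{32\varepsilon}$ inequalities and satisfies $\operatorname{rank}Q\ge m-2$ (Theorem 6.1).
- KKT points of the resulting MPCC satisfy the S-stationary condition of SOCMPCC with relative error $O(\varepsilon)$. At points satisfying the no nonzero abnormal multiplier constraint qualification (NNAMCQ), limits of its B-stationary points are M-stationary, and strict local minimizers are recovered (Theorem 7.2).
- Lipschitz local solution maps of canonically perturbed complementarity systems persist for small $\varepsilon$. If they have Lipschitz derivatives, these derivatives are reproduced within $O(\varepsilon)$ (Theorem 7.3).

Several ingredients are borrowed. Folding by reflections, the tower of variables and the idea of counting pieces for the lower bound come from [2]; Kaibel and Pashkovich [7] developed folding for general polyhedra. We also use the splitting of a norm into rotated cones (see [12]) and Goebel's self-dual smoothing [5]. Piecewise linear networks of logarithmic size approximate squares and products [14], even together with their derivatives [6]. Such networks need not compute gradients or monotone maps, so they do not yield systems of the form (2). We know of no earlier convex quadratic formulation of polylogarithmic size that approximates $\Omega$ to first order.

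The new ingredients are two. The first is a sum of squared hinge functions that supplies the curvature of the cone and, by telescoping, exactly cancels the kinks created by folding. The second is another folding, which evaluates this long sum by a convex program of logarithmic size.

Section 2 collects background. Section 3 treats folding, section 4 builds the three-dimensional element, and section 5 assembles the model. Lower bounds are in section 6 and consequences for SOCMPCC in section 7.

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The symbol $\operatorname{lip}F$ is the least Lipschitz constant of $F$ on its domain, $\Pi$ is the metric projection, and $\nabla F$ is the transposed Jacobian. For $x=(x_1,x_2)$, let $\hat x=(x_1,-x_2)$. In sections 3–6, $C$ and the constants in $O(\cdot)$ are absolute.

## 2. Preliminaries

### 2.1. Background in variational analysis

The regular and limiting normal cones are denoted by $\widehat N$ and $N$. We use three facts from [11].

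**(V1)** A local minimizer $z$ of a finite convex function $\varphi$ on a closed set $D$ satisfies $0\in\partial\varphi(z)+N_D(z)$ [11, Theorem 8.15].

**(V2)** Let $F$ be continuously differentiable, $D$ closed and $F(z^*)\in D$. Then $\nabla F(z^*)\widehat N_D(F(z^*))\subset\widehat N_{F^{-1}(D)}(z^*)$. NNAMCQ means that $\nu=0$ is the only $\nu\in N_D(F(z^*))$ with $\nabla F(z^*)\nu=0$. It implies that $N_{F^{-1}(D)}(z^*)\subset\nabla F(z^*)N_D(F(z^*))$ and that, for some $\kappa$ and all $(z,e)$ near $(z^*,0)$,

$$\operatorname{dist}(z,F^{-1}(D-e))\le\kappa\operatorname{dist}(F(z)+e,D).$$

See [11, Theorem 6.14 and Example 9.44].

**(V3)** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant (Kirszbraun's theorem [11, Theorem 9.58]).

The next statement condenses [15, Propositions 2.3 and 2.4].

**PROPOSITION 2.1.** *Let $(x,y)\in\Omega$. If $x=0$ or $y=0$, then*

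$$\widehat N_\Omega(x,y)=N_{\mathcal K\cap y^\perp}(x)\times N_{\mathcal K\cap x^\perp}(y).$$

*Otherwise $\widehat N_\Omega(x,y)=N_\Omega(x,y)=\{(u,v)\mid u\perp x,\ v\perp y,\ x_1\hat u+y_1v\in\mathbb Rx\}$.*

### 2.2. Background on parametric quadratic programs

All programs in sections 3–5 are feasible for every value of the parameter. Their minima are attained, and their value functions are finite, convex and positively homogeneous of degree two.

A *KKT pair* at $x$ is a pair $(\omega,\lambda)$ satisfying (2) for some $y$. Call $x$ *simple* if there is exactly one such pair. Then $\partial\psi(x)$ is a singleton, so $\psi$ is differentiable at $x$. Positive multiples of simple points are simple. A program *computes $F$ on $U$* if its value equals $F$ on $U$ and all points of $U\cup\{0\}$ are simple.

Programs can be combined by two rules.

**(P1)** Positive semidefinite quadratic forms are computed everywhere with size $0$, and $a_+^2=\min\{\omega^2\mid\omega\ge a\}$ with size $2$. Suppose that $F_i$ is computed on $U_i$, that $c_i>0$, and that the linear map $L_i$ sends $U$ into $U_i$. Then $\sum_ic_iF_i\circ L_i$ is computed on $U$, and the sizes add.

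**(P2)** Let $\psi(x)=\min_t\sum_i\psi_i(L_i(x,t))$, where the $\psi_i$ are programs, the $L_i$ are linear, and the sum is strictly convex in $t$. This is a program whose size is $\dim t$ plus the sizes of the $\psi_i$. Suppose that each $L_i(x,t)$ is simple for $\psi_i$ and that the $t$-gradient of the sum vanishes at $(x,t)$. Then $x$ is simple, and $\nabla\psi(x)$ is the $x$-gradient of the sum.

For (P2), note that any KKT pair must contain the unique minimizer $t$. Its other components then form KKT pairs of the $\psi_i$.

## 3. Folding convex quadratic programs

A reflection symmetry doubles the region on which a function is computed, at constant cost.

**LEMMA 3.1.** *Let $\ell$ be a linear form, $\ell(v)=2$, and $\sigma z:=z-\ell(z)v$. Let $U$ be convex and $\sigma$-invariant, and assume that $z+tv\in U$ for small $t>0$ whenever $z\in U$ and $\ell(z)=0$. Let $F$ be differentiable near $U$, with $F\circ\sigma=F$ on $U$. Suppose that*

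$$F=F_1+F_2\quad\text{on }U^+:=U\cap\{\ell\ge0\},$$

*where $F_1$ is computed on $U^+$ with size $s$, and $F_2$ is a positive semidefinite quadratic form with $F_2(v)>0$. Then $F$ is computed on $U$ with size $s+3$.*

*Proof.* Let $\psi$ be the program for $F_1$ with $F_2$ added to its objective. Consider

$$\min_t\{\psi(z+tv)\mid t\ge0,\ t+\ell(z)\ge0\}.\tag{3}$$

For $z\in U\cup\{0\}$, put $z^\circ=(z+\sigma z)/2$ and $\chi(t)=\psi(z^\circ+tv)$. The function $\chi$ is strictly convex, and we claim that $\chi'(0+)=0$. For $z=0$ this follows from homogeneity. For $z\in U$ we have $\chi(t)=F(z^\circ+tv)$ for small $t\ge0$, and the right side is differentiable and even in $t$ near $0$.

Thus $\chi$ is strictly increasing on $[0,\infty)$. The only minimizer in (3) is $t=\ell(z)_-$, and the resulting point $z^\sharp=z+tv$ is $z$ or $\sigma z$, whichever has $\ell\ge0$. For $z\in U$ the value is $F(z^\sharp)=F(z)$.

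The point $z^\sharp$ is simple for $\psi$, so the inner variables and multipliers are unique. The two new multipliers are nonnegative and have sum $\langle\nabla\psi(z^\sharp),v\rangle$. If $\ell(z)\ne0$, only one new constraint is active. If $\ell(z)=0$, the sum is $\chi'(0+)=0$. In both cases they are unique. □

From now on $M\ge2$ is a power of two, and $\kappa_j:=(2j-1)/(2M)$ for $j=1,\dots,M$. We shall need the sum $\sum_j(a-\kappa_jr)_+^2$. Adding its mirror image in a second variable gives it enough symmetry to be folded.

**LEMMA 3.2.** *The function*

$$\Gamma(a,b,r):=\sum_{j=1}^M\big[(a-\kappa_jr)_+^2+(b-\kappa_jr)_-^2\big]$$

*is computed on $W:=\{(a,b,r)\mid |a-b|\le r/M\}$ with size $3\log_2M+4$.*

*Proof.* Let $\Gamma_{\mathcal J}$ be the sum over a block $\mathcal J$ of $2^i$ consecutive indices. We show that it is computed on $W$ with size $3i+4$. For $i=0$, use (P1).

For $i\ge1$, let $\kappa$ be the mean of the $\kappa_j$, $j\in\mathcal J$. Take $\ell=a+b-2\kappa r$ and $v=(1,1,0)$. The reflection

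$$\sigma(a,b,r)=(2\kappa r-b,\ 2\kappa r-a,\ r)$$

preserves $W$ and $\Gamma_{\mathcal J}$, and $W+\mathbb Rv=W$. On $W^+$ we have $r\ge0$ and

$$\min\{a,b\}\ge\Big(\kappa-\frac1{2M}\Big)r\ge\kappa_jr$$

for every $j$ in the lower half $\mathcal J^-$ of the block. Hence

$$\Gamma_{\mathcal J}=\Gamma_{\mathcal J\setminus\mathcal J^-}+\sum_{j\in\mathcal J^-}(a-\kappa_jr)^2\quad\text{on }W^+.$$

Lemma 3.1 completes the induction. □

## 4. A quadratic program with the curvature of the cone

For $z=(p,r,w)\in\mathbb R^3$ with $r>0$, put

$$e(z):=\frac{w^2}{2r}-p.$$

The inequality $e\le0$ describes a rotated second-order cone. We approximate the penalty $e^2/2$ together with its second derivatives. Let $\tau:=M^{-2}$, and define the open convex cone

$$V:=\{(e,r,w)\mid |w|<2r,\ \tau^2r<e<r\}.$$

**PROPOSITION 4.1.** *There is a program $\Phi$ on $\mathbb R^3$, of size $O(\log M)$ and with a strongly convex value function, that has the following properties. The origin is simple. If $(e,r,w)\in V$ and $p=w^2/(2r)-e$, then $(p,r,w)$ is simple and*

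$$\nabla\Phi(p,r,w)=e\Big(-1,\ -\frac{w^2}{2r^2},\ \frac wr\Big)+E(e,r,w).\tag{4}$$

*The map $E:V\to\mathbb R^3$ is positively homogeneous, $\operatorname{lip}E\le C/M$, and $E_3(e,r,0)=0$.*

*Proof. Step 1: symmetries.* The function $e$ is invariant under the shears

$$S_cz:=(p-cw+c^2r/2,\ r,\ w-cr)$$

and under $\sigma_0z:=(p,r,-w)$. We have $S_c=\exp(cX)$ with $Xz=(-w,0,-r)$, so $\|S_c\|\le\exp|c|$. The map $\sigma_c:=S_{-c}\sigma_0S_c$ is the reflection of Lemma 3.1 with

$$\ell_c(z)=2(w-cr),\qquad v_c=(c,0,1).$$

Let $\mathcal G$ be the group generated by $\sigma_0$ and $\sigma_\tau$. It consists of the maps $S_{2j\tau}$ and $\sigma_{j\tau}=\sigma_0S_{2j\tau}$, $j\in\mathbb Z$. Its action on the slope $w/r$ shows that each orbit in $\{r>0\}$ meets the sector

$$\Sigma:=\{z\mid r>0,\ 0\le w\le\tau r\}$$

exactly once. The open convex set $\mathcal O:=\{z\mid r>0,\ e(z)<r\}$ is $\mathcal G$-invariant.

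*Step 2: a differentiable invariant function.* Put

$$\rho(a,r,w):=\frac1{M^3}\sum_{j=1}^M\Big[\big(a+\tfrac M2w-\kappa_jr\big)_+^2+\big(a-\tfrac M2w-\kappa_jr\big)_+^2-2(a-\kappa_jr)_+^2\Big].$$

On $\Sigma\cap\mathcal O$ define

$$\varphi(z):=\tfrac12p_-^2+\rho(a,r,w),\qquad a=a(z):=-p+\tau(w-\tau r),\tag{5}$$

and extend $\varphi$ to $\mathcal O$ by $\mathcal G$-invariance.

The extension is continuously differentiable provided that the derivative of (5) along $v_c$ vanishes on the wall $w=cr$, for $c=0$ and $c=\tau$. On $w=0$ this holds because $\nabla\rho(a,r,0)=0$. On $w=\tau r$ we have $Mw/2=r/(2M)$, and the sum telescopes:

$$\partial_w\rho(a,r,\tau r)=\tau\sum_{j=1}^M\Big[\Big(a-\frac{j-1}Mr\Big)_+-\Big(a-\frac jMr\Big)_+\Big]=\tau\big[a_+-(a-r)_+\big].\tag{6}$$

On this wall $a=-p\le e<r$, so (6) equals $\tau p_-$. Along $v_\tau$, both $a$ and $r$ are constant, while $\frac12p_-^2$ has derivative $-\tau p_-$. The two contributions cancel. Thus $\nabla\varphi$ is continuous and locally piecewise linear on $\mathcal O$.

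*Step 3: second derivatives.* Let $z\in\Sigma$ with $\tau^2r<e<r$. Then $p<0$, and

$$e-a=\frac{\tau^2r}2+\frac{(w-\tau r)^2}{2r}\in[0,\tau^2r].$$

In particular, $0<a<r$. Let $n_\pm$ be the number of indices with $\kappa_jr<a\pm Mw/2$. Since $0\le Mw/2\le r/(2M)$, we have $|n_\pm/M-a/r|\le1/M$. Off finitely many planes,

$$\partial_{ww}\rho=\frac{n_++n_-}{2M}=\frac er+O(1/M).$$

Every other entry of $\nabla^2\rho$ is $M^{-3}$ times a sum of $O(M)$ terms of magnitude $O(M)$. Consequently,

$$\nabla^2\varphi(z)=\operatorname{diag}(1,0,e/r)+O(1/M).$$

Since $w/r\le\tau$, direct differentiation also gives

$$\nabla^2(e^2/2)=\nabla e\nabla e^T+e\nabla^2e=\operatorname{diag}(1,0,e/r)+O(\tau).$$

A point with $|w|<2r$ is moved into $\Sigma$ by an element of $\mathcal G$ of norm at most $\exp3$. By invariance,

$$\|\nabla^2(\varphi-e^2/2)\|\le C/M\quad\text{almost everywhere on }\{z\mid(e(z),r,w)\in V\}.\tag{7}$$

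*Step 4: the program.* Let $\mu=6/M^2$. For $c=\tau/2,\tau,2\tau,\dots,1$, put

$$U_c:=\{z\in\mathcal O\mid0\le w\le2cr\},\qquad F_c(z):=\varphi(z)+\mu(1+c)^8\|S_cz\|^2.$$

We compute $F_c$ on $U_c$ by induction. On $U_{\tau/2}=\Sigma\cap\mathcal O$,

$$\varphi=\tfrac12p_-^2+\frac{\Gamma(a+\frac M2w,a,r)+\Gamma(a-\frac M2w,a,r)}{M^3}-\frac2{M^3}\sum_{j=1}^M(a-\kappa_jr)^2.$$

Both arguments of $\Gamma$ lie in $W$. The three coefficients of each linear form $a(z)-\kappa_jr$ have modulus at most one. The subtracted quadratic form is therefore at most

$$\mu\|z\|^2\le\mu\exp(2c)\|S_cz\|^2\le\mu(1+c)^8\|S_cz\|^2,\qquad c=\tau/2.$$

By Lemma 3.2 and (P1), $F_{\tau/2}$ is computed on $U_{\tau/2}$ with size $O(\log M)$.

Now let $c\le1/2$. Both $U_{2c}$ and $F_{2c}$ are invariant under $\sigma_{2c}\in\mathcal G$. The quadratic form $F_{2c}-F_c$ is positive definite, because $\|S_cz\|\le\exp(c)\|S_{2c}z\|$ and

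$$\Big(\frac{1+2c}{1+c}\Big)^8\ge(1+c/2)^8>\exp(2c).$$

Apply Lemma 3.1 with $U=U_{2c}$, $\ell=-\ell_{2c}$ and $v=-v_{2c}$, so that $U^+=U_c$. This computes $F_{2c}$ on $U_{2c}$.

Since $2^{11}>2^8\exp2$, one more application, with $\sigma_0$, computes $\varphi+2^{11}\mu\|z\|^2$ on $\{z\in\mathcal O\mid |w|\le2r\}$. In total we have used $2\log_2M+2$ of these folds. Add a further $\mu\|z\|^2$ to the objective and call the result $\Phi$. It is strongly convex on $\mathbb R^3$.

The added quadratic terms have Hessian $O(M^{-2})$, so (7) holds for $\Phi$ too. The map $(e,r,w)\mapsto(w^2/(2r)-e,r,w)$ has bounded derivative on the convex set $V$. Hence $\operatorname{lip}E\le C/M$. Homogeneity of $E$ is clear, and $E_3(e,r,0)=0$ follows from invariance under $\sigma_0$. □

## 5. Construction of the model

We first approximate the constraint $R\ge\|w\|$ in the plane. When this constraint is active at $R=1$ and $w=u$ with multiplier $k$, the associated normal vector is $(-k,ku)$.

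**LEMMA 5.1.** *For $0<\delta\le1/2$ there is a program $\Theta$ on $\mathbb R\times\mathbb R^2$ of size $O(\log(1/\delta))$, with a strongly convex value function and a simple origin, that has the following property. For $k\in[\delta,1/\delta]$ and each unit vector $u\in\mathbb R^2$, there are $\alpha,\beta\in\mathbb R^2$ such that $(1,u+\alpha)$ is simple and*

$$\nabla\Theta(1,u+\alpha)=(-k,\ ku+\beta),\qquad|\alpha_i|,\,|\beta_i|\le\delta|u_i|\quad(i=1,2).\tag{8}$$

*The components $\alpha_i,\beta_i$ are $\delta$-Lipschitz functions of $(k,u)$.*

*Proof.* Let $\gamma\le\delta/4$ be a power of two, to be fixed below. Take $\Phi$ from Proposition 4.1 with $M=\gamma^{-2}$, and set

$$\Theta(R,w):=\min_{p_1,p_2}\ \gamma^{-1}\sum_{i=1}^2\Phi(p_i,r,w_i),\qquad r:=2(R-p_1-p_2).\tag{9}$$

The sum is strongly convex in $(R,w,p_1,p_2)$, so $\Theta$ is strongly convex. The origin is simple by (P2).

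We find the required point by a contraction argument. For $k\in[\delta,1/\delta]$, $\|u\|\le1$ and $d=(d_0,d_1,d_2,d_3)$ with $\|d\|_\infty\le\delta/8$, define

$$a_i=k+d_i,\qquad\theta=\Big(\frac{k+d_3}{k+d_1u_1^2+d_2u_2^2}\Big)^{1/2},\qquad r=\frac{2(1+d_0)}{1+\theta^2},\qquad w_i=\theta ru_i.$$

Then $a_i/k\in[7/8,9/8]$, $\theta^2\in[7/9,9/7]$ and $r\in[1/2,2]$. Since $\tau^2=\gamma^8$ and $\gamma\le\delta/4$, the points $(\gamma a_i,r,w_i)$ lie in $V$.

The domain of $(k,u,d)$ is convex, and all denominators and the radicand above are at least $\delta/2$. Hence $a_i,\theta,r,w_i,\theta r,\theta a_i$ and their first and second derivatives are bounded by some $L=\delta^{-C}$, independently of $\gamma$.

Write $E^i=\gamma^{-1}E(\gamma a_i,r,w_i)$ and consider the equations

$$d_0=\gamma(a_1+a_2),\qquad d_1=E^1_1,\qquad d_2=E^2_1,\qquad d_3=2(E^1_2+E^2_2).\tag{10}$$

We have $\operatorname{lip}E\le C\gamma^2$, and homogeneity gives $\|E(z)\|\le C\gamma^2\|z\|$. Thus the right side of (10) has norm and Lipschitz constant at most $CL\gamma$ as a function of $(k,u,d)$. If $CL\gamma\le\delta/8$, it is a contraction of the cube $\|d\|_\infty\le\delta/8$. Its fixed point $d(k,u)$ has norm and Lipschitz constant $O(L\gamma)$.

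Take this fixed point, let $\|u\|=1$, and put $p_i=w_i^2/(2r)-\gamma a_i$. Then

$$\frac r2+p_1+p_2=\frac{r(1+\theta^2)}2-\gamma(a_1+a_2)=1,$$

so $r$ is as in (9) with $R=1$. By (4) and (10),

$$\gamma^{-1}\partial_p\Phi(p_i,r,w_i)=-a_i+d_i=-k,$$

$$\gamma^{-1}\sum_i\partial_r\Phi(p_i,r,w_i)=-\frac{\theta^2}2\sum_ia_iu_i^2+\frac{d_3}2=-\frac k2.$$

The objective of (9) therefore has derivative $0$ in each $p_i$ and derivative $-k$ in $R$. By (P2), the point $(1,w)$ is simple, and the gradient identity in (8) holds with

$$\alpha_i=(\theta r-1)u_i,\qquad\beta_i=(\theta a_i-k)u_i+E^i_3.$$

The functions $\theta r-1$ and $\theta a_i-k$ vanish identically at $d=0$. By the bounds on their first and second derivatives, they have modulus and Lipschitz constant $O(L^2\gamma)$ along $d(k,u)$. The term $E_3^i$ has Lipschitz constant $O(L\gamma)$, and $E_3(e,r,0)=0$ gives $|E^i_3|=O(\gamma|u_i|)$.

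All assertions follow when $\gamma$ is the largest power of two below $\delta/(CL^2)$, for a sufficiently large $C$. Then $\log M=O(\log(1/\delta))$. □

We pass to higher dimension by a binary tower. Fix a power of two $\eta\le1/8$, and let $\Theta_j$ be the program of Lemma 5.1 for $\delta_j:=\eta^22^{-j-4}$. Define programs $\Psi_j$ on $\mathbb R\times\mathbb R^{2^j}$ by $\Psi_1:=\Theta_1$ and

$$\Psi_j(R,w^1,w^2):=\min_{R_1,R_2}\big[\Theta_j(R,R_1,R_2)+\Psi_{j-1}(R_1,w^1)+\Psi_{j-1}(R_2,w^2)\big].\tag{11}$$

Put

$$I_j:=[\eta-\eta2^{-j-1},\ \eta^{-1}+\eta2^{-j-1}],\qquad\mathcal A_j:=\{(w,kw)\mid w\in\mathbb R^{2^j},\ k\in I_j\}.$$

Note that $I_j\subset[\eta/2,2/\eta]\subset[\delta_j,1/\delta_j]$.

**LEMMA 5.2.** *There are maps $T_j:\mathcal A_j\to\mathbb R^{2^j}\times\mathbb R^{2^j}$ with*

$$1+\operatorname{lip}(T_j-I)\le\prod_{i=1}^j(1+\eta2^{-i})\le\exp\eta$$

*and the following property. If $(w',v')=T_j(w,kw)$, then $(\|w\|,w')$ is simple for $\Psi_j$ and*

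$$\nabla\Psi_j(\|w\|,w')=(-k\|w\|,\ v').$$

*Moreover, $w'_l=v'_l=0$ whenever $w_l=0$.*

*Proof.* Write $\delta=\delta_j$, split $w\ne0$ into halves $w^1,w^2$, and let $R=\|w\|$. For $j\ge2$, put $u_i=\|w^i\|/R$ and $n^i=w^i/\|w^i\|$, with $n^i=0$ if $w^i=0$. For $j=1$, put $u=w/R$ and $n^i=1$. With $\alpha,\beta$ from Lemma 5.1, define $B_j(w,kw)=(\tilde w,\tilde v)$ by

$$\tilde w^i=w^i+R\alpha_in^i,\qquad\tilde v^i=kw^i+R\beta_in^i,$$

and let $B_j(0)=0$. By (8), $B_j$ is continuous at $0$ and preserves zero coordinates.

To estimate $\operatorname{lip}(B_j-I)$, take two nonzero points of $\mathcal A_j$ at distance $\Delta$, and mark the second by bars. Then

$$|R-\bar R|\le\Delta,\qquad\bar R|k-\bar k|\le(1+2/\eta)\Delta,\qquad\bar R\|u-\bar u\|\le2\Delta.$$

Let $s$ be one of the four numbers $R\alpha_i,R\beta_i$. Lemma 5.1 gives

$$|s-\bar s|\le\frac{6\delta}\eta\Delta,\qquad|\bar s|\,\|n^i-\bar n^i\|\le\delta\|\bar w^i\|\,\|n^i-\bar n^i\|\le2\delta\Delta.$$

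Each of the four blocks of $B_j-I$ is thus $8\delta/\eta$-Lipschitz, and

$$\operatorname{lip}(B_j-I)\le16\delta/\eta=\eta2^{-j}.$$

For $j=1$, take $T_1=B_1$ and use (8) and homogeneity. For $j\ge2$, we have

$$\|\tilde w^i\|=R_i:=R(u_i+\alpha_i),\qquad\tilde v^i=k_i\tilde w^i,\qquad k_i:=\frac{ku_i+\beta_i}{u_i+\alpha_i},$$

where we set $k_i=k$ if $u_i=0$. By (8),

$$|k_i-k|\le\frac{\delta(1+k)}{1-\delta}\le\frac{6\delta}\eta\le\eta2^{-j-1},$$

so $k_i\in I_{j-1}$. Define $T_j$ by applying $B_j$ and then applying $T_{j-1}$ to each pair $(\tilde w^i,\tilde v^i)$. The Lipschitz bound follows because $1+\operatorname{lip}(\,\cdot-I)$ is submultiplicative under composition. Zero coordinates are preserved.

By (8) and homogeneity, $(R,R_1,R_2)$ is simple for $\Theta_j$, with gradient $(-kR,k_1R_1,k_2R_2)$. By induction, the $i$th copy of $\Psi_{j-1}$ in (11) is evaluated at a simple point and has $R_i$-derivative $-k_iR_i$. Rule (P2) gives the remaining assertions. For $w=0$, apply (P2) at the origin. □

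**THEOREM 5.3.** *Let $m\ge3$ and $0<\varepsilon\le1/2$. Then $\Omega$ has an $\varepsilon$-model $\psi$ of size at most $Cm\log(1/\varepsilon)$. The entries of $Q$ and $A$ are dyadic rationals with $O(\log(m/\varepsilon))$ bits. Every $x\in\mathbb R^m$ has exactly one KKT pair, which is a piecewise linear Lipschitz function of $x$.*

*Proof.* Let $\eta\in(\varepsilon/8,\varepsilon/4]$ be a power of two, and put

$$b(t,R):=\frac14\sum_\pm\big[\eta(t\pm R)_+^2+\eta^{-1}(t\pm R)_-^2\big].$$

This function is strongly convex and, by (P1), is computed everywhere with constant size. For $R\ge0$ it satisfies $\eta R\le\partial_Rb\le R/\eta$. The spectral decomposition of $(t,w)\in\mathbb R\times\mathbb R^{m-1}$ gives

$$b(t,\|w\|)=\frac\eta2\|\Pi_{\mathcal K}(t,w)\|^2+\frac1{2\eta}\|\Pi_{-\mathcal K}(t,w)\|^2.\tag{12}$$

This is the self-dual smoothing [5] of the indicator function of $\mathcal K$.

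Let $j=\lceil\log_2(m-1)\rceil$. Padding $w$ with zeros to length $2^j$, define

$$\psi(t,w):=\min_R\,[\,b(t,R)+\Psi_j(R,w)\,].$$

The size of $\psi$ is at most

$$C\sum_{i=1}^j2^{j-i}\big(i+\log(1/\eta)\big)=O(m\log(1/\varepsilon)).$$

All constants in the construction, including the coefficients of the quadratic forms split off in Lemma 3.2, are dyadic with $O(\log(m/\varepsilon))$ bits. A fold only adds a new variable times a fixed vector to the argument. Hence each entry of $Q$ and $A$ is a sum of $O(\log(m/\varepsilon))$ products of boundedly many such constants. This proves the claim about the data.

*The map $T$.* Let $(x,y)\in\Omega$ and $(t,w):=x-\eta y$. Moreau's decomposition gives $\Pi_{\mathcal K}(t,w)=x$ and $\Pi_{-\mathcal K}(t,w)=-\eta y$. Differentiating (12), we obtain

$$\eta x-y=(s,kw),\qquad s=\partial_tb(t,\|w\|),\qquad k\|w\|=\partial_Rb(t,\|w\|),$$

with $k\in[\eta,1/\eta]$. Let $(w',v')=T_j(w,kw)$; the padded coordinates remain zero. By Lemma 5.2 and (P2), applied at $R=\|w\|$, the point $(t,w')$ is simple for $\psi$ and $\nabla\psi(t,w')=(s,v')$. Therefore

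$$T(x,y):=\big((t,w'),\,-(s,v')\big)\in\Omega[\psi].$$

We have $T(0)=0$. Since $T$ is the linear map $(x,y)\mapsto(x-\eta y,\,y-\eta x)$ followed by the map induced by $T_j$,

$$\operatorname{lip}(T-I)\le(1+\eta)\exp\eta-1\le\varepsilon.$$

Extend $T-I$ to $\mathbb R^{2m}$ by (V3).

*Surjectivity.* Let $\pi(x,y)=x-y$. The map $z\mapsto(\Pi_{\mathcal K}z,\Pi_{\mathcal K}z-z)$ is nonexpansive with range $\Omega$. Hence

$$Z(z):=\pi\big(T(\Pi_{\mathcal K}z,\Pi_{\mathcal K}z-z)\big)$$

satisfies $\operatorname{lip}(Z-I)\le\sqrt2\,\varepsilon<1$, so $Z$ maps onto $\mathbb R^m$. Monotonicity of $\partial\psi$ makes $\pi$ injective on $\Omega[\psi]$. It follows that $T(\Omega)=\Omega[\psi]$.

Finally, $\psi$ is finite, so every $x$ is the first component of a point of $\Omega[\psi]=T(\Omega)$ and is thus simple. The KKT pair is a function on $\mathbb R^m$ whose graph is a finite union of polyhedral cones. Such a function is piecewise linear and Lipschitz. □

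The proof also yields a statement about the projection. The proximal map of $\psi$ sends $Z(z)$ to the first component of $T(\Pi_{\mathcal K}z,\Pi_{\mathcal K}z-z)$. Hence, on all of $\mathbb R^m$,

$$\operatorname{lip}(\operatorname{prox}_\psi\circ Z-\Pi_{\mathcal K})\le\varepsilon,\qquad\operatorname{lip}(Z-I)\le\sqrt2\,\varepsilon.$$

## 6. Optimality of the construction

In this section a program need not be feasible for every $x$.

**THEOREM 6.1.** *Let $m\ge3$ and $0<\varepsilon\le1/3$. If an $\varepsilon$-model of $\Omega$ has $N$ inequalities, then*

$$N\ge\frac{m-2}2\log_2\frac1{32\varepsilon}\qquad\text{and}\qquad\operatorname{rank}Q\ge m-2.$$

*In particular, no polyhedral cone, lifted or not, gives a $1/3$-model.*

*Proof.* For a unit vector $u\in\mathbb R^{m-1}$, the point $\zeta_u=((1,u),(1,-u))$ lies in $\Omega$ and has norm $2$. Write $T\zeta_u=(x_u,y_u)$, and choose $(\xi_u,\lambda_u)$ satisfying (2). Since $\|T\zeta_u-\zeta_u\|\le2\varepsilon$,

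$$\big|\langle x_u,y_{u'}\rangle-\tfrac12\|u-u'\|^2\big|\le8\varepsilon.$$

If $A\xi_u$ and $A\xi_{u'}$ have the same support, then $\lambda_{u'}^TA\xi_u=0$, and (2) gives

$$\langle x_u,y_{u'}\rangle=-\xi_u^TQ\xi_{u'}.$$

Taking $u=u'$ shows that $\xi_u^TQ\xi_u\le8\varepsilon$ for every $u$. By the Cauchy–Schwarz inequality, equal supports therefore imply $\|u-u'\|^2\le32\varepsilon$.

The sphere is thus covered by $2^N$ caps of Euclidean radius $\sqrt{32\varepsilon}$. If this radius is less than one, each cap has normalized measure at most $(32\varepsilon)^{(m-2)/2}$, which proves the first bound. Otherwise that bound is trivial.

For the rank, fix for each index $i$ one of the equations $(A\xi)_i=0$ or $\lambda_i=0$. Together with the linear equation in (2), these define a subspace of triples $(\xi,\lambda,y)$ on which $\xi^TQ\xi=-\langle x,y\rangle$. The projections of these finitely many subspaces to $(x,y)$ cover $\Omega[\psi]$. One projection, say $Y$, contains $T\zeta_u$ for a set of $u$ of positive measure.

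At almost every point of this set, the Lipschitz map $u\mapsto T\zeta_u$ is differentiable and its derivative takes values in $Y$. The derivative sends $d\perp u$ to a pair $(x,y)$ within $\sqrt2\,\varepsilon\|d\|$ of $((0,d),(0,-d))$. Hence

$$-\langle x,y\rangle\ge(1-2\varepsilon-\varepsilon^2)\|d\|^2>0\qquad(d\ne0).$$

Lifting these pairs linearly to the subspace of triples shows that $Q$ is positive definite on a subspace of dimension $m-2$. □

## 7. Connections between SOCMPCC and its MPCC approximation

Let $0<\varepsilon\le1/2$. For each cone with $m_i\ge3$, take the model $\psi_i$ of Theorem 5.3, with data $(Q_i,A_i)$. If $m_i\le2$, then $\mathcal K_i=\{x\mid A_ix\ge0\}$ with $A_i$ invertible, and $Q_i=0$ gives an exact model without variables $\omega_i$. Consider

$$\text{(MPCC}_\varepsilon)\qquad\begin{aligned}\min_{z,\omega,\lambda}\ &f(z)\\ \text{s.t. }\ &h(z)=0,\quad g(z)\le0,\\ &Q_i\xi_i-A_i^T\lambda_i+(H_i(z),0)=0,\\ &0\le A_i\xi_i\perp\lambda_i\ge0,\qquad i=1,\dots,J,\end{aligned}$$

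where $\xi_i$ stands for $(G_i(z),\omega_i)$. This problem has $O(\sum_im_i\log(1/\varepsilon))$ new variables and constraints. If the constraint functions of SOCMPCC are affine, so are those of MPCC$_\varepsilon$.

Put $F=(h,g,G_1,H_1,\dots,G_J,H_J)$. Let $D$ be the product of $\{0\}$, the nonpositive orthant and the complementarity sets of the $\mathcal K_i$. Define $D_\varepsilon$ in the same way from the sets $\Omega[\psi_i]$. Then $D_\varepsilon=T_\varepsilon(D)$ for a blockwise map with $T_\varepsilon(0)=0$ and $\operatorname{lip}(T_\varepsilon-I)\le\varepsilon$. This map is a homeomorphism, and $\operatorname{lip}(T_\varepsilon^{-1}-I)\le2\varepsilon$.

The feasible set of MPCC$_\varepsilon$ is the graph of a locally Lipschitz map over $F^{-1}(D_\varepsilon)$. Its local minimizers therefore correspond exactly to those of $f$ on $F^{-1}(D_\varepsilon)$.

**PROPOSITION 7.1.** *For every $\zeta\in D$ the following hold.*

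(a) *If $\nu\in N_{D_\varepsilon}(T_\varepsilon\zeta)$, then $\operatorname{dist}(\nu,N_D(\zeta))\le\varepsilon\|\nu\|$.*

(b) *If $\nu\in N_D(\zeta)$, then $\operatorname{dist}(\nu,N_{D_\varepsilon}(T_\varepsilon\zeta))\le2\varepsilon\|\nu\|$.*

(c) *If $\nu\in\widehat N_{D_\varepsilon}(T_\varepsilon\zeta)$, then $\operatorname{dist}(\nu,\widehat N_D(\zeta))\le\sqrt2\,\varepsilon\|\nu\|$.*

*Proof.* Normal cones to products are products, so we may assume $D=\Omega$. If $\nu\in\widehat N_{D_\varepsilon}(T_\varepsilon\zeta)$, then

$$\langle\nu,\zeta'-\zeta\rangle\le(\varepsilon\|\nu\|+o(1))\|\zeta'-\zeta\|\qquad(\zeta'\to\zeta\text{ in }\Omega).$$

For each $c>\varepsilon\|\nu\|$, the point $\zeta$ thus locally minimizes $c\|\cdot-\zeta\|-\langle\nu,\cdot\rangle$ on $\Omega$. By (V1), $\operatorname{dist}(\nu,N_\Omega(\zeta))\le\varepsilon\|\nu\|$. Since $N_\Omega$ has a closed graph, taking limits of regular normals proves (a). The same argument with $T_\varepsilon^{-1}$ proves (b).

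For (c), write $\zeta=(x,y)$. If $x$ and $y$ are nonzero, use (a) and Proposition 2.1. Otherwise apply (V1) on the convex subsets $(\mathcal K\cap y^\perp)\times\{y\}$ and $\{x\}\times(\mathcal K\cap x^\perp)$ of $\Omega$. Each half of $\nu$ is then within $\varepsilon\|\nu\|$ of the corresponding factor in Proposition 2.1. □

Following [15], a feasible point $z$ of SOCMPCC is S-stationary if $\nabla f(z)+\nabla F(z)\nu=0$ for some $\nu\in\widehat N_D(F(z))$. It is M-stationary if this holds with $\nu\in N_D(F(z))$. A point of either problem is B-stationary if the negative gradient of the objective is a regular normal to the feasible set. Every local minimizer is B-stationary. From here on, the constants in $O(\cdot)$ may depend on the problem.

**THEOREM 7.2.**

(a) *Let $(z,\omega,\lambda)$ be a classical KKT point of MPCC$_\varepsilon$. Then there are $\zeta\in D$ and $\nu$ with*

$$\nabla f(z)+\nabla F(z)\nu=0,\qquad\|\zeta-F(z)\|\le2\varepsilon\|F(z)\|,\qquad\operatorname{dist}(\nu,\widehat N_D(\zeta))\le\sqrt2\,\varepsilon\|\nu\|.$$

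(b) *Let $\varepsilon_k\to0$, let $(z^k,\omega^k,\lambda^k)$ be B-stationary for MPCC$_{\varepsilon_k}$, and let $z^k\to z^*$. Then $z^*$ is feasible for SOCMPCC. If NNAMCQ holds at $z^*$, then $z^*$ is M-stationary.*

(c) *Let $z^*$ be a strict local minimizer of SOCMPCC at which NNAMCQ holds. For small $\varepsilon$, MPCC$_\varepsilon$ has local minimizers whose first components satisfy $z_\varepsilon\to z^*$ and $f(z_\varepsilon)=f(z^*)+O(\varepsilon)$.*

*Proof.* We use twice the following consequence of the definition of $\widehat N$. If $(\nu,0)$ is a regular normal to the graph of a locally Lipschitz map over a set, then $\nu$ is a regular normal to that set.

(a) The constraints of MPCC$_\varepsilon$ have the form $\Lambda(F(z),\omega,\lambda)\in D'$. Here $\Lambda$ is linear, and $D'$ is a product of $\{0\}$, an orthant and scalar complementarity sets. A KKT point of an MPCC is S-stationary [4]. Hence there is a regular normal $\nu'$ to $D'$ such that

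$$\Lambda^T\nu'=(\nu,0,0),\qquad\nabla f(z)+\nabla F(z)\nu=0.$$

By (V2), $(\nu,0,0)$ is a regular normal to $\Lambda^{-1}(D')$, which is a Lipschitz graph over $D_\varepsilon$. So $\nu\in\widehat N_{D_\varepsilon}(F(z))$. Apply Proposition 7.1(c) with $\zeta=T_\varepsilon^{-1}F(z)$.

(b) The points $\zeta^k=T_{\varepsilon_k}^{-1}F(z^k)$ lie in $D$ and converge to $F(z^*)$, so $z^*$ is feasible. The vector $-\nabla f(z^k)$ is a regular normal to $F^{-1}(D_{\varepsilon_k})$. Either NNAMCQ fails for this set at $z^k$, or (V2) provides a multiplier. In both cases there is a unit vector $(\nu_0^k,\nu^k)$ with

$$\nu_0^k\ge0,\qquad\nu_0^k\nabla f(z^k)+\nabla F(z^k)\nu^k=0,\qquad\nu^k\in N_{D_{\varepsilon_k}}(F(z^k)).$$

By Proposition 7.1(a), any accumulation point $(\nu_0,\nu)$ has $\nu\in N_D(F(z^*))$. NNAMCQ at $z^*$ forces $\nu_0>0$.

(c) Put $E_\varepsilon=(T_\varepsilon^{-1}-I)\circ F$. Near $z^*$, its norm and Lipschitz constant are $O(\varepsilon)$, and

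$$F(z)\in D_\varepsilon\iff F(z)+E_\varepsilon(z)\in D.$$

Starting from $z^0=z^*$, let $z^{l+1}$ be a point nearest to $z^l$ with $F(z^{l+1})+E_\varepsilon(z^l)\in D$. By (V2), $\|z^1-z^0\|=O(\varepsilon)$ and

$$\|z^{l+1}-z^l\|\le\kappa\|E_\varepsilon(z^l)-E_\varepsilon(z^{l-1})\|\le\tfrac12\|z^l-z^{l-1}\|$$

for small $\varepsilon$. The limit is a point of $F^{-1}(D_\varepsilon)$ within $O(\varepsilon)$ of $z^*$.

Fix a closed ball around $z^*$ in which $z^*$ is the only minimizer of SOCMPCC. Let $z_\varepsilon$ minimize $f$ over the part of $F^{-1}(D_\varepsilon)$ in this ball. Then $f(z_\varepsilon)\le f(z^*)+O(\varepsilon)$. Every accumulation point of $z_\varepsilon$ is feasible and hence equals $z^*$. Thus $z_\varepsilon$ is eventually interior to the ball and is a local minimizer. By (V2), it lies within $O(\varepsilon)$ of $F^{-1}(D)$, which gives $f(z_\varepsilon)\ge f(z^*)-O(\varepsilon)$. □

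We finish with systems that depend on a parameter $t$, such as the optimality conditions of a lower level problem.

**THEOREM 7.3.** *Let $F(z,t)$ be continuously differentiable with $F(\bar z,\bar t)\in D$. Suppose that, for $(t,e)$ near $(\bar t,0)$, the system $F(z,t)+e\in D$ has exactly one solution $S(t,e)$ in a fixed neighborhood of $\bar z$, and that $S$ is Lipschitz. Then, for small $\varepsilon$, the same holds with $D_\varepsilon$ in place of $D$, on neighborhoods independent of $\varepsilon$. There the solution map $S_\varepsilon$ satisfies*

$$\sup\|S_\varepsilon-S\|=O(\varepsilon),\qquad\operatorname{lip}S_\varepsilon\le\operatorname{lip}S+O(\varepsilon).$$

*If $S$ has a Lipschitz derivative, then also $\operatorname{lip}(S_\varepsilon-S)=O(\varepsilon)$.*

*Proof.* Put $E_\varepsilon(z,t,e)=(T_\varepsilon^{-1}-I)(F(z,t)+e)$. Locally, its norm and Lipschitz constant are $O(\varepsilon)$. The inclusion $F(z,t)+e\in D_\varepsilon$ is locally equivalent to

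$$z=S\big(t,\ e+E_\varepsilon(z,t,e)\big).$$

Fix a small closed ball around $\bar z$, and then a small ball around $(\bar t,0)$ that $S$ maps into the concentric ball of half the radius. For small $\varepsilon$, the right side is a contraction of the first ball. Its fixed point $S_\varepsilon(t,e)$ is Lipschitz, uniformly in $\varepsilon$. Hence

$$S_\varepsilon(t,e)=S\big(t,\ e+\tilde E_\varepsilon(t,e)\big),$$

where $\tilde E_\varepsilon$ has norm and Lipschitz constant $O(\varepsilon)$. This gives the first two estimates. If $\nabla S$ is Lipschitz, the chain rule gives $\|\nabla S_\varepsilon-\nabla S\|=O(\varepsilon)$ almost everywhere, which is the last estimate. □

For example, consider the second-order cone program $\min\{c^Tx\mid G_i(x)\in\mathcal K_i,\ i=1,\dots,J\}$ with affine $G_i$. Replacing $D$ by $D_\varepsilon$ in its KKT system gives the optimality conditions of the convex quadratic program

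$$\min_x\ c^Tx+\sum_i\psi_i(G_i(x)).$$

At a strictly complementary solution where the Jacobian of the KKT equations is nonsingular (see [1] for criteria), $S$ is analytic in the data. The quadratic program then reproduces the primal-dual solution and its derivatives with respect to the data within $O(\varepsilon)$, almost everywhere on a fixed neighborhood.

Two limitations should be noted. First, Theorem 7.2 covers KKT points, B-stationary points and local minimizers of MPCC$_\varepsilon$. It makes no claim about points that are only M- or C-stationary with respect to the scalar complementarity pairs, since these conditions can weaken under reformulation [15, section 8]. Second, the cancellation (6) requires exact data, and the constants in the construction have not been optimized for numerical use.
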